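# A Short Proof of a Corrected Limit Theorem for the Empirical Measure of Multivariate Complete Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract** Kinon (2022) stated a central limit theorem for a kernel statistic that estimates the numerator of a measure of complete dependence when the marginals are known. We show that the statement is false as printed: it omits a boundary bias, and its variance has an extra term. We give a short, elementary proof of the corrected theorem. It covers the same statistic, every dimension of the response, and the same bandwidths ($nh_n^2\to\infty$, $nh_n^4\to0$), and it requires only that the derivative of the copula in its first variable be Lipschitz. Under these assumptions, reflecting the kernel at the boundary restores the original centering.

**MSC:** 62G05; 62G20

**Keywords:** measure of complete dependence; copula; kernel estimator; boundary bias; central limit theorem

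## 1. Introduction

How accurately can a sample tell us the extent to which a random vector is a function of a random variable? Dette, Siburg and Stoimenov [1] proposed a measure of this kind of dependence for a scalar response, together with a kernel estimator. Tasena and Dhompongsa [2] treated the measure for vector responses. Kinon [3] constructed a kernel estimator for that case when the marginals are known. The main result there, Theorem 3.1, asserts that the numerator of the estimator is asymptotically normal around its population value.

The scalar theory has since been revised. Shi, Drton and Han [4] showed that the $\sqrt n$ limit in [1] is degenerate under independence. Azadkia and Dette [5] corrected its variance formula and pointed out that boundary effects must enter the centering. They proved limit theorems for the rank-based scalar estimator under independence and under local Gaussian alternatives. Dette and Han [6] reduce bias by using different, cross-fitted estimators. We know of no other proof or correction of the theorem in [3].

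The aim of this work is a simpler proof of that theorem. **The printed statement cannot be proved, because it fails for every copula satisfying its hypotheses** (Corollary 3.2). We therefore correct its centering and variance, and prove the result without adding any hypothesis (Theorem 3.1). The proof consists of one expansion of a square, the classical central limit theorem, and two short deterministic claims.

Several ideas are borrowed. Splitting the statistic into linear and quadratic parts is standard and is also done in [3]. Giné and Nickl [7], working with the integrated square of a density on the line, approximate the linear part in mean square by a fixed i.i.d. sum. They also control the bias through the extra smoothness of a convolution. We follow them on the first point, and our Claim 1 is a version of the second for a cube. Reflection is a classical boundary correction; see Schuster [8].

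Section 2 fixes the notation and recalls the printed statement. Section 3 contains the results, and Section 4 gives an example that can be checked by hand. The two claims are proved in the Appendix.

## 2. Preliminaries

Write $\mathbb I=[0,1]$. Inequalities and minima $\wedge$ of vectors are taken coordinatewise. Unless limits are shown, every coordinate is integrated over $\mathbb I$. The norm and inner product of $L^2(\mathbb I^{d+1})$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$.

Let $(X,\vec Y)$ take values in $\mathbb R\times\mathbb R^d$, with copula $C$ and known continuous marginal distribution functions $F,G_1,\dots,G_d$. Then
$$(U,\vec V)=(F(X),G_1(Y_1),\dots,G_d(Y_d))$$
has distribution function $C$. An i.i.d. sample gives independent copies $(U_j,\vec V_j)$ of this vector. Put
$$\tau=\partial_1C,\qquad \upsilon(\vec v)=C(1,\vec v),\qquad g=\tau-\upsilon .$$
The measure of complete dependence in [2, 3] is $\delta=T/D$, where
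$$T=\|g\|^2,\qquad D=\int(\upsilon-\upsilon^2)\,d\vec v>0.$$

Throughout, $\tau$ is assumed to be Lipschitz on $\mathbb I^{d+1}$. This holds whenever its first partial derivatives are continuous and bounded, which is the hypothesis of [3]. Extend $\tau$ and $\upsilon$ to $\vec v\in\mathbb R^d$ by moving each $v_i$ to the nearest point of $\mathbb I$. Then extend $\tau$ to be even and $2$-periodic in $u$. The extensions are Lipschitz and take values in $\mathbb I$. Since $C(u,\vec v)=\int_0^u\tau(s,\vec v)\,ds$, we have
$$\mathbb E\big[a(U)1_{\{\vec V\le\vec v\}}\big]=\int a(s)\tau(s,\vec v)\,ds,\qquad \int g(s,\vec v)\,ds=0 \tag{2.1}$$
for every bounded measurable $a$ and every $\vec v\in\mathbb R^d$.

Let $\phi$ be a bounded symmetric probability density vanishing outside $(-1,1)$, and let $\Phi$ be its distribution function. The smoothness of $\phi$ assumed in [3] will not be needed. Write $h=h_n>0$ for the bandwidth and $\phi_h(t)=\phi(t/h)/h$. On the unit cube, define
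$$\beta_{nj}(\vec v)=\prod_{i=1}^d\Phi\Big(\frac{v_i-V_{ji}}h\Big),\qquad \alpha_{nj}(u,\vec v)=\phi_h(u-U_j)\,\beta_{nj}(\vec v).$$
The statistic of [3] is
$$A_n=\Big\|\frac1n\sum_{j=1}^n(\alpha_{nj}-\beta_{nj})\Big\|^2 .$$
For $nh^2\to\infty$ and $nh^4\to0$, Theorem 3.1 of [3] asserts that
$$\sqrt n\,(A_n-T)\xrightarrow{D}N(0,4\sigma_0^2), \tag{2.2}$$
where
$$\sigma_0^2=\iiint g(s,\vec v)\,g(s,\vec q)\,g(s,\vec v\wedge\vec q)\,ds\,d\vec v\,d\vec q-T^2 .$$

## 3. Main Results

Define
$$\psi(s,\vec t\,)=\int g(s,\vec v)\,1_{\{\vec t\le\vec v\}}\,d\vec v .$$
By Fubini's theorem and (2.1), $\mathbb E\psi(U,\vec V)=\langle g,\tau\rangle=T$ and
$$\sigma^2:=\operatorname{Var}\psi(U,\vec V)=\iiint g(s,\vec v)\,g(s,\vec q)\,\tau(s,\vec v\wedge\vec q)\,ds\,d\vec v\,d\vec q-T^2 .$$
This differs from $\sigma_0^2$ only in the third factor of the integrand. Also set
$$c_m=\int_0^1\Phi(-r)^m\,dr,\qquad b=\sum_{k=0}^1\int\tau(k,\vec v)\big(c_2\,\tau(k,\vec v)-2c_1\,g(k,\vec v)\big)\,d\vec v .$$

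**Theorem 3.1.** *Suppose that $\tau$ is Lipschitz, $nh^2\to\infty$ and $nh^4\to0$. Then*
$$\sqrt n\,(A_n-T-bh)=\frac2{\sqrt n}\sum_{j=1}^n\big(\psi(U_j,\vec V_j)-T\big)+o_P(1)\xrightarrow{D}N(0,4\sigma^2).$$

*Proof.* We may assume $h<1/2$. Put
$$\xi_{nj}=\alpha_{nj}-\beta_{nj},\qquad g_n=\mathbb E\xi_{nj},\qquad L_{nj}=\langle g_n,\xi_{nj}\rangle .$$
The definitions give the deterministic bounds
$$\iint|\xi_{nj}|\,du\,d\vec v\le2,\qquad \sup|\xi_{nj}|=O(1/h). \tag{3.1}$$
Expanding the square around $g_n$, we obtain
$$A_n=\|g_n\|^2+\frac2n\sum_{j=1}^n(L_{nj}-\mathbb EL_{nj})+\Big\|\frac1n\sum_{j=1}^n(\xi_{nj}-g_n)\Big\|^2. \tag{3.2}$$

*The constant term.* Let $Z=(Z_0,\vec Z)$ be independent of the sample and have $d+1$ independent coordinates with density $\phi$. For $x=(u,\vec v)$, write $S_hf(x)=\mathbb Ef(x+hZ)$. By the symmetry of $\phi$,
$$\beta_{nj}(\vec v)=\mathbb P(\vec V_j\le\vec v+h\vec Z\mid U_j,\vec V_j).$$
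Hence (2.1) gives
$$\mathbb E\beta_{nj}=S_h\upsilon,\qquad \mathbb E\alpha_{nj}(u,\vec v)=\int_0^1\phi_h(u-s)\,\mathbb E\tau(s,\vec v+h\vec Z)\,ds. \tag{3.3}$$
Both quantities lie in $\mathbb I$. The last integral would equal $S_h\tau$ if it ran over the whole line, so
$$g_n=S_hg-e_n,\qquad e_n(x)=\mathbb E\big[\tau(x+hZ)\,1_{\{u+hZ_0\notin\mathbb I\}}\big].$$
Since $g$ is Lipschitz and $e_n$ vanishes for $h\le u\le1-h$, we have
$$|g_n|\le1,\qquad g_n=g+O(h)\ \text{ uniformly on }[h,1-h]\times\mathbb I^d. \tag{3.4}$$
Claims 1 and 2 in the Appendix give $\|S_hg\|^2=T+O(h^2)$ and $\|g_n\|^2=\|S_hg\|^2+bh+O(h^2)$. As $nh^4\to0$, the constant term is $T+bh+o(n^{-1/2})$.

*The linear term.* Almost surely, $2h<U_1<1-2h$ for all large $n$. For such $n$, (3.4) and $\int g\,du=0$ give
$$L_{n1}=\int\beta_{n1}(\vec v)\int\big(\phi_h(u-U_1)-1\big)g_n(u,\vec v)\,du\,d\vec v=\int\beta_{n1}(\vec v)\,g(U_1,\vec v)\,d\vec v+O(h).$$
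Now $\beta_{n1}(\vec v)\to1_{\{\vec V_1\le\vec v\}}$ boundedly for almost every $\vec v$, so $L_{n1}\to\psi(U_1,\vec V_1)$ almost surely. Also $|L_{n1}|\le2$ by (3.1) and (3.4). Independence and bounded convergence yield
$$\operatorname{Var}\Big(\frac1{\sqrt n}\sum_{j=1}^n\big(L_{nj}-\psi(U_j,\vec V_j)\big)\Big)\le\mathbb E\big(L_{n1}-\psi(U_1,\vec V_1)\big)^2\to0 .$$
Thus the linear term is $\frac2n\sum_j(\psi(U_j,\vec V_j)-T)+o_P(n^{-1/2})$.

*The quadratic term.* By independence and (3.1), its mean is at most $\mathbb E\|\xi_{n1}\|^2/n=O(1/(nh))$. As $nh^2\to\infty$, this term is $o_P(n^{-1/2})$.

Adding the three terms proves the expansion. The limit follows from the classical central limit theorem for the bounded i.i.d. variables $\psi(U_j,\vec V_j)$. ∎

The remaining results are consequences of this theorem and its proof. The first shows that a correction was necessary.

**Corollary 3.2.** *Under the assumptions of Theorem 3.1, statement (2.2) never holds. If $b\ne0$, then $\sqrt n\,|A_n-T|\to\infty$ in probability. If $b=0$, then the limiting variance $4\sigma^2$ is strictly larger than $4\sigma_0^2$.*

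*Proof.* The case $b\neq0$ follows from $\sqrt n\,h\to\infty$. For the other case, observe that
$$\sigma^2-\sigma_0^2=\iiint g(s,\vec v)\,g(s,\vec q)\,\upsilon(\vec v\wedge\vec q)\,ds\,d\vec v\,d\vec q=\mathbb E\int\psi(s,\vec V)^2\,ds\ge0 .$$
Suppose that equality holds. Continuity in $s$ gives $\psi(U,\vec V)=0$ almost surely, so $T=0$ and $g\equiv0$. Then $b=2c_2\int\upsilon^2\,d\vec v$. This is positive, since $\Phi$ and $\upsilon$ are continuous with $\Phi(0)=1/2$ and $\upsilon(1,\dots,1)=1$. ∎

The two discrepancies can be located in the appendix of [3].

- The proof of Claim 1 there treats $\int_0^1\phi_h(u-s)\,ds$ as $1$ for all $u\in\mathbb I$. This fails near the endpoints, and the value at $u=0$ is $1/2$.
- In the proof of Claim 3 there, $M_n$ is an integral against $\tau(s,d\vec t\,)-d\upsilon(\vec t\,)$. The expectation being computed calls for the conditional law $\tau(s,d\vec t\,)$ alone.

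To recover the centering $T$, let $A_n^*$ be defined like $A_n$, with $\alpha_{nj}$ replaced by its reflected version
$$\alpha_{nj}^*(u,\vec v)=\big(\phi_h(u-U_j)+\phi_h(u+U_j)+\phi_h(u-2+U_j)\big)\,\beta_{nj}(\vec v).$$

**Corollary 3.3.** *Under the assumptions of Theorem 3.1, its conclusion holds for $A_n^*$ with $b$ replaced by $0$. In particular,*
$$\sqrt n\,(A_n^*-T)\xrightarrow{D}N(0,4\sigma^2).$$

*Proof.* The sum of the three kernels has integral $1$ over $u\in\mathbb I$, so (3.1) still holds. Because $\tau(-s,\cdot)=\tau(s,\cdot)=\tau(2-s,\cdot)$, the two new kernels extend the integral in (3.3) to $[-1,2]$. Hence $g_n=S_hg$, so (3.4) holds and $\|g_n\|^2=T+O(h^2)$ by Claim 1. Finally, $\alpha_{n1}^*=\alpha_{n1}$ on the cube once $h<U_1<1-h$. The arguments for the linear and quadratic terms therefore apply unchanged. ∎

We can now estimate the measure itself. Let
$$\beta_n=\frac1n\sum_{j=1}^n\beta_{nj},\qquad D_n=\int(\beta_n-\beta_n^2)\,d\vec v,\qquad \chi(\vec t\,)=\int\big(\upsilon(\vec v)-\tfrac12\big)1_{\{\vec t\le\vec v\}}\,d\vec v .$$

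**Corollary 3.4.** *Under the assumptions of Theorem 3.1, both*
$$\sqrt n\Big(\frac{A_n}{D_n}-\delta-\frac{bh}D\Big)\qquad\text{and}\qquad\sqrt n\Big(\frac{A_n^*}{D_n}-\delta\Big)$$
*converge in distribution to $N\big(0,\,4D^{-2}\operatorname{Var}(\psi(U,\vec V)+\delta\chi(\vec V))\big)$.*

*Proof.* Put $f=\upsilon-\frac12$, so that $D=\frac14-\|f\|^2$ and $D_n=\frac14-\|\beta_n-\frac12\|^2$. Apply the expansion (3.2) to $\xi_{nj}=\beta_{nj}-\frac12$, whose mean is $S_hf$. The constant term is $\|f\|^2+O(h^2)$ by Claim 1, and the quadratic term has mean $O(1/n)$. Moreover, $L_{n1}\to\chi(\vec V_1)-\frac12\int f\,d\vec v$ boundedly. As before, it follows that
$$\sqrt n\,(D_n-D)=-\frac2{\sqrt n}\sum_{j=1}^n\big(\chi(\vec V_j)-\mathbb E\chi(\vec V)\big)+o_P(1).$$
In particular, $D_n\to D>0$ in probability. Insert this expansion and that of Theorem 3.1 into the identity
$$\frac{A_n}{D_n}-\delta-\frac{bh}D=\frac{(A_n-T-bh)-(\delta+bh/D)(D_n-D)}{D_n}.$$
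The central limit theorem and Slutsky's theorem give the first limit. The second follows in the same way from Corollary 3.3. ∎

## 4. Example

Take $d=1$ and the Farlie–Gumbel–Morgenstern copula
$$C_\theta(u,v)=uv+\theta uv(1-u)(1-v),\qquad|\theta|\le1 .$$
It is a polynomial, so it satisfies the hypotheses of [3]. Here $g(u,v)=\theta(1-2u)v(1-v)$ and $T=\theta^2/90$.

Since $\int(1-2s)^3\,ds=0$, the printed formula gives $\sigma_0^2=-\theta^4/8100$. This is negative for every $\theta\ne0$, which refutes (2.2) without any asymptotics. The constants of Theorem 3.1 are
$$\sigma^2=\frac{13\,\theta^2}{3780}-\frac{\theta^4}{8100},\qquad b=\frac23c_2+\frac{\theta^2}{15}(c_2-2c_1).$$
At $\theta=0$ the variables are independent, and (2.2) would give $\sqrt n\,A_n\to0$. In fact $b>0$, so $\sqrt n\,A_n\to\infty$ in probability, whereas $\sqrt n\,A_n^*\to0$ in probability.

## 5. Conclusion and Discussion

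For known marginals, Lipschitz $\partial_1C$, and bandwidths with $nh^2\to\infty$ and $nh^4\to0$, the statistic of [3] is asymptotically normal around $T+bh$. Its reflected version is asymptotically normal around $T$, with the same variance.

Two steps shorten the argument. Taking the limit of the linear summand itself makes a limiting covariance calculation and a triangular-array theorem unnecessary. Viewing smoothing as a random translation of the cube handles all coordinates at once, in place of the coordinatewise bias estimates of [3].

Our results do not cover estimated marginals. Nor do they cover the modified boundary kernel used in the simulations of [3], which defines a different statistic from the one in its theorem.

## References

[1] H. Dette, K.F. Siburg, P.A. Stoimenov, A copula-based non-parametric measure of regression dependence, Scandinavian Journal of Statistics 40 (1) (2013) 21–41.

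[2] S. Tasena, S. Dhompongsa, A measure of multivariate mutual complete dependence, International Journal of Approximate Reasoning 54 (6) (2013) 748–761.

[3] A. Kinon, Empirical measure of multivariate complete dependence, Thai Journal of Mathematics 20 (4) (2022) 1491–1504.

[4] H. Shi, M. Drton, F. Han, On the power of Chatterjee's rank correlation, Biometrika 109 (2) (2022) 317–333.

[5] M. Azadkia, H. Dette, Kernel estimation of Chatterjee's dependence coefficient, arXiv:2602.14206 (2026).

[6] H. Dette, F. Han, Efficient estimation of measures of functional dependence, arXiv:2610.25421 (2026).

[7] E. Giné, R. Nickl, A simple adaptive estimator of the integrated square of a density, Bernoulli 14 (1) (2008) 47–61.

[8] E.F. Schuster, Incorporating support constraints into nonparametric estimators of densities, Communications in Statistics – Theory and Methods 14 (5) (1985) 1123–1136.

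## Appendix

**Claim 1.** *If $f$ is bounded and Lipschitz on $\mathbb R^{d+1}$, then $\|S_hf\|^2=\|f\|^2+O(h^2)$.*

*Proof.* We have $(S_hf(x))^2=\mathbb E[f(x+hZ)^2]-\operatorname{Var}f(x+hZ)$. The variance is $O(h^2)$ uniformly in $x$, because $f$ is Lipschitz. Integration over the cube gives
$$\|S_hf\|^2=\mathbb EJ(hZ)+O(h^2),\qquad J(z)=\int_{z+\mathbb I^{d+1}}f(x)^2\,dx .$$
Each partial derivative of $J$ is the difference of the integrals of $f^2$ over two opposite faces of $z+\mathbb I^{d+1}$. Since $f^2$ is Lipschitz, so is $\nabla J$. Therefore $J(z)=J(0)+\nabla J(0)\cdot z+O(|z|^2)$. As $Z$ is bounded and has mean zero, $\mathbb EJ(hZ)=\|f\|^2+O(h^2)$. ∎

**Claim 2.** *In the notation of the proof of Theorem 3.1, $\|g_n\|^2=\|S_hg\|^2+bh+O(h^2)$.*

*Proof.* The difference $\|g_n\|^2-\|S_hg\|^2$ is the integral of $e_n^2-2e_nS_hg$. This function vanishes outside the two strips $|u-k|\le h$, $k\in\{0,1\}$. For $u\in\mathbb I$ with $|u-k|=hr$ and $r\in\mathbb I$, the event $u+hZ_0\notin\mathbb I$ has probability $\Phi(-r)$. The Lipschitz property then gives, uniformly,
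$$e_n(u,\vec v)=\Phi(-r)\,\tau(k,\vec v)+O(h),\qquad S_hg(u,\vec v)=g(k,\vec v)+O(h).$$
Changing the variable from $u$ to $r$ in each strip, the integral becomes
$$h\sum_{k=0}^1\iint\big(\Phi(-r)^2\tau(k,\vec v)^2-2\Phi(-r)\,\tau(k,\vec v)\,g(k,\vec v)\big)\,dr\,d\vec v+O(h^2)=bh+O(h^2).\qquad∎$$
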